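\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{\bf Theorem}
\newtheorem{game}{\bf Game}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Truthful Collaboration in Participant-Centric Federated Learning: The Price of Private Information Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In participant-centric federated learning (FL), users train models for themselves and no money changes hands. We ask how much collaboration can be sustained when valuations, costs, capacities and the relevance of each user's data to every other user are all private. We propose mutual-consent FL (MCFL), in which each participant picks her favorite training plan among those that everyone else accepts, and we prove that all these plans can be trained from one set of contributions. For arbitrary concave utilities in which own and received data are substitutes, MCFL is truthful in expectation in dominant strategies. It gives every participant, simultaneously, a $1-\eps$ fraction of the largest surplus she could obtain in any individually rational outcome when shared data are discounted by a factor of about $\eps^{-1}\ln M$. Here $M$ is the largest batchsize, and nothing depends on the number of participants. This discount is optimal, including its leading constant for small $\eps$. Any lottery over deterministic truthful rules needs a discount of $M^{\Omega(1)}$. With $d$ kinds of data per participant, the optimal discount is about $d\,\eps^{-1}\ln M$. We also determine the order of the best undiscounted approximation ratio for power-law learning curves and for the logarithmic utility of Huang et al.
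\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) lets data owners train models together. When the owners are also the users of the models, there is often no broker to pay them, and the server's only means of rewarding effort is to control access to the result. Huang et al.\ \cite{huang} call this setting participant-centric FL. They show that unconditional access (their COFL game) leads most participants to free-ride, and that excluding those who miss a minimum batchsize (their CAFL game) works much better in simulations.

Their server knows every participant's parameters, and all data are independent and identically distributed (IID). They leave truthful reporting and non-IID data for future work. The two problems are linked. With non-IID data, a participant's private information is a whole function, which says how useful each combination of the others' data is to her. The closest truthful money-free mechanism we know, fair exchange \cite{hpy}, trades samples from a common distribution one for one. Its outcome is Pareto-optimal among the outcomes of that particular contract. Three issues remain.

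First, the standard tool for eliciting a function is a payment. Here a participant can only pay by training, and her training changes what can be offered to everyone else. \textit{Can a money-free mechanism elicit arbitrary non-IID valuations and still be nearly efficient?}

Second, total utility is a weak criterion for a voluntary group, since it may ignore some members entirely. \textit{Can each participant be guaranteed nearly the best outcome she could hope for?}

Third, the designer needs to know what is being given up. \textit{How much must be lost to private information, and can a deterministic rule, such as a threshold, attain that limit?}

We answer these questions for batchsizes in $[1,M]$. We compare a mechanism with an ideal server that knows everything and favors a single participant, subject only to keeping the others willing to take part. The ideal server's handicap is that shared samples count for $1/\kappa$ of their number. Our contributions are the following.
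\begin{itemize}
\item \textit{Mutual-consent FL (MCFL)}: We give a truthful money-free mechanism under which all participants simultaneously get a $1-\eps$ fraction of their ideal surpluses, with
\[
\kappa=\frac{\ln M}{\eps(1-\eps/2)}+\frac{3}{(1-\eps)^2}
\]
(Theorem \ref{main}). It uses no prior and solves one convex program per participant.
\item \textit{Limits of truthful collaboration}: Every truthful mechanism needs $\kappa\ge(1-o(1))\eps^{-1}\ln M$ (Theorem \ref{lower}), whereas $\kappa=1/\eps$ suffices with public information. Lotteries over deterministic truthful rules need $\kappa=M^{\Omega(1)}$ (Theorem \ref{univ}). With $d$ kinds of data, the optimal discount grows by a factor of about $d$ (Theorem \ref{multi}).
\item \textit{Performance without a discount}: For learning curves of exponent $\alpha$, the best fraction of the optimal individually rational utility that can be guaranteed is $\Theta((\ln M)^{-\alpha/(1-\alpha)})$ (Theorem \ref{curves}). For the utility of \cite{huang}, with arbitrary private non-IID weights, it is $\Theta(1/\ln M)$.
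\end{itemize}

Section 2 sets up the model and Section 3 analyzes MCFL. Section 4 gives the lower bounds. Section 5 covers implementation and several kinds of data, and Section 6 removes the discount. Sections 7 and 8 discuss earlier work and conclude. All proofs are in the appendices.

\section{System Model}
\subsection{Participant Contribution Model}
There are $K\ge2$ participants and a public bound $M>1$. Participant $k$ has a private capacity $B_k^{max}\in[1,M]$ and contributes a real batchsize $B_k\in[1,B_k^{max}]$. Thus everyone supplies at least one sample, whose cost we treat as sunk. Any other minimum $\delta>0$ can be used if $M$ is replaced by $M/\delta$.

The server may give different models to different participants. A model is described by a vector $\vy\in[0,M]^K$, where $y_j$ is the number of participant $j$'s samples used to train it. It is \textit{feasible} if $\vy\le\vB=(B_1,\dots,B_K)$. Exclusion is the model $\vy=\zero$.

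\subsection{Participant Utility Function}
Participant $k$'s \textit{surplus} $U_k(B,\vy)$ is her gain over staying alone when she contributes $B$ and receives $\vy$. So $U_k(1,\zero)=0$, and we put $U_k=-\infty$ for $B>B_k^{max}$. Her \textit{type} consists of $B_k^{max}$ and the entire function $U_k$. We assume only the following on $[1,B_k^{max}]\times[0,M]^K$.
\begin{itemize}
\item[(A1)] $U_k$ is continuous, jointly concave, nonincreasing in $B$ and nondecreasing in $\vy$.
\item[(A2)] $U_k(B,\vy)-U_k(B,\zero)$ is nonincreasing in $B$.
\end{itemize}
Condition (A2) says that her own data substitute for the data she receives. It holds whenever benefit and cost are separable. The data of other participants may be substitutes or complements for one another.

The main example is as follows. A participant who trains on $b$ samples of her own has utility
\begin{equation}\label{ex}
u_k(b,\vy)=f_k\big(w_kb+W_k(\vy)\big)-A_k(b-1).
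\end{equation}
Here $A_k>0$ is her unit cost and $w_k\ge0$. The learning curve $f_k$ and the effective batchsize $W_k$ are continuous, concave, nondecreasing and zero at zero. She may secretly train on more than she contributes, so
\begin{equation}\label{exU}
U_k(B,\vy)=\max_{B\le b\le B_k^{max}}u_k(b,\vy)-S_k,
\end{equation}
where $S_k=\max_{1\le b\le B_k^{max}}u_k(b,\zero)\ge0$ is her utility from training alone. Partial maximization preserves concavity, so (A1) holds. Condition (A2) holds because the right derivative of \eqref{exU} in $B$ is $\min\{0,\,w_kf'_{k,+}(w_kB+W_k(\vy))-A_k\}$, which is nonincreasing in $\vy$.

The utility of \cite{huang} is the case
\begin{equation}\label{log}
f_k(Q)=\theta_k\ln(1+\xi\sqrt Q)
\end{equation}
with $w_k=0$ and $W_k(\vy)=\sum_jy_j$, after the CPU speed has been optimized. Taking $w_k=1$ and $W_k(\vy)=\sum_{j\ne k}w_{kj}y_j$ gives a participant who keeps her own data and has private non-IID weights, and covers the utilities of \cite{hpy,alkarmi}.

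\subsection{Design Goals}
A \textit{mechanism} maps reported types to a lottery over contributions and feasible models, one model per participant. It is \textit{truthful} if reporting her type maximizes each participant's expected surplus, whatever the others report. It is \textit{individually rational} (IR) if that expected surplus is nonnegative.

\textbf{Definition 1}: For $\kappa\ge1$, a vector $\vB\in[1,M]^K$ is \textit{$\kappa$-viable} if $U_j(B_j,\vB/\kappa)\ge0$ for all $j$. Participant $k$'s \textit{ideal surplus} is
\[
V_k(\kappa)=\max\{U_k(B_k,\vB/\kappa):\ \vB\text{ is $\kappa$-viable}\}.
\]
The vector $\one$ is always viable, so $V_k(\kappa)\ge0$.

\textbf{Definition 2}: For $\eps\in(0,1)$, a mechanism is \textit{$(\eps,\kappa)$-efficient} if, on every profile of truthful reports, every participant $k$ has expected surplus at least $(1-\eps)V_k(\kappa)$.

Such a mechanism is IR. It also gives the same guarantee for every nonnegatively weighted sum of surpluses.

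\begin{prop}\label{bench}
(i) No IR lottery over feasible outcomes gives participant $k$ more than $V_k(1)$. (ii) If types are public, $(\eps,1/\eps)$-efficiency is achievable.
\end{prop}

Appendix A.1 contains the proof. By (i), $V_k(1)$ bounds what $k$ can get from any voluntary arrangement, including CAFL with any threshold.

\section{Mutual-Consent FL Game}
\subsection{Game Formulation and Best Response in MCFL}
CAFL offers one threshold: contribute that much and receive the model for sure. MCFL offers a continuum of \textit{levels} $t\in[1,M]$. At level $t$, a participant contributes $p(t)$ and receives her model with probability $x(t)$. With $\rho=1-\eps$ and $a=(1-\rho^2)/\ln M$, we set
\begin{gather}
x(t)=\sqrt{\rho^2+a\ln t},\qquad p(t)=1+\int_1^tx(s)^2\,ds,\label{xp}\\
\kappa=\frac2a+\frac3{\rho^2}=\frac{\ln M}{\eps(1-\eps/2)}+\frac{3}{(1-\eps)^2}.\label{kappa}
\end{gather}
The probability rises slowly from $x(1)=1-\eps$ to $x(M)=1$.

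A \textit{plan} $\vt\in[1,M]^K$ names a level for every participant, and its model is $\vt/\kappa$. Its value to participant $k$ is
\begin{equation}\label{F}
\begin{aligned}
F_k(\vt)={}&x(t_k)\,U_k\big(p(t_k),\vt/\kappa\big)\\
&+\big(1-x(t_k)\big)\,U_k\big(p(t_k),\zero\big),
\end{aligned}
\end{equation}
with $F_k(\vt)=-\infty$ if $p(t_k)>B_k^{max}$. She \textit{accepts} the plans in $\mathcal A_k=\{\vt:F_k(\vt)\ge0\}$. Her \textit{menu} consists of the plans that all the others accept:
\[
\mathcal P_k=\bigcap_{j\ne k}\mathcal A_j.
\]
These sets are compact and contain $\one$.

\begin{game}[MCFL Game]\quad
\begin{itemize}
\item \textit{Players}: The $K$ participants.
\item \textit{Strategies}: Each reports a type satisfying (A1) and (A2).
\item \textit{Outcome}: Using the reports, the server finds for each $k$ a plan $\vt^k$ maximizing $F_k$ over $\mathcal P_k$. Ties go to the largest $x(t_k)$, then to the lexicographically first plan. Participant $k$ contributes $p(t^k_k)$. She then receives $\vt^k/\kappa$ with probability $x(t_k^k)$, and $\zero$ otherwise.
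\item \textit{Utilities}: Participant $k$ gets $F_k(\vt^k)$, evaluated at her true type.
\end{itemize}
\end{game}

The best response is immediate. The menu $\mathcal P_k$ does not depend on $k$'s report, and a truthful report selects her best plan from it.

\subsection{Feasibility and Efficiency in MCFL}
The difficulty is that the $K$ chosen plans are different. Participant $j$ may choose a plan in which $k$ works as hard as $k$ can tolerate, while $k$ chooses a plan in which she works little. We must show that the server can keep both promises. We first establish the convex structure of the menus.

\begin{thm}\label{concave}
For every type, $N_k(\vt)=F_k(\vt)/x(t_k)$ is concave on the convex set where it is finite. Hence every $\mathcal A_k$ and every $\mathcal P_k$ is convex.
\end{thm}

Appendix A.2 contains the proof. The function $F_k$ itself need not be concave. The theorem depends on the relation $p'=x^2$ between the contribution and the probability.

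\begin{thm}\label{cover}
For all reports, every plan $\vs$ accepted by all participants satisfies $s_k/\kappa\le p(t^k_k)$ for every $k$. In particular, all the models $\vt^j/\kappa$ are feasible.
\end{thm}

Appendix A.3 contains the proof, whose idea is short. Suppose that $k$ accepts a plan $\vs$ in her menu whose level $s_k$ is far above her chosen level. By convexity she can move a fraction $\lambda$ of the way toward $\vs$. This costs her at most a fraction $\lambda$ of $N_k$, but it multiplies her level by a large amount and so raises $x$. If $s_k$ exceeds her level by much more than $\eps^{-1}\ln M$ times, the gain outweighs the loss. Thus what she volunteers covers what anyone else is promised from her.

\begin{thm}\label{main}
For every $K$, $M>1$ and $\eps\in(0,1)$, MCFL is feasible, truthful, IR and $(\eps,\kappa)$-efficient, with $\kappa$ given by \eqref{kappa}.
\end{thm}

Appendix A.4 contains the proof. Unlike CAFL, which may have no pure equilibrium \cite{huang}, MCFL has one in dominant strategies, and nobody needs to be removed from the game.

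\section{Limits of Truthful Collaboration}
\subsection{The Price of Private Information}
\begin{thm}\label{lower}
Let $M\ge3$. If a truthful $(\eps,\kappa)$-efficient mechanism exists for every $K$, then
\[
\kappa\ge\frac{\ln M-\ln\ln M}{\eps+1/((1-\eps)\ln M)}.
\]
This holds even for IID data and one private number per participant, and even if truthfulness is only required in the Bayesian sense for a known prior.
\end{thm}

Appendix B.2 contains the proof. As $M\to\infty$, Theorems \ref{main} and \ref{lower} agree up to the factor $1/(1-\eps/2)$. So eliciting arbitrary non-IID valuations in dominant strategies costs essentially no more than eliciting one number. By Proposition \ref{bench}(ii), the factor $\ln M$ is due to private information.

\subsection{Thresholds and Other Deterministic Rules}
A mechanism is \textit{universally truthful} if it is a fixed lottery over deterministic truthful mechanisms. This class contains every deterministic truthful rule for setting thresholds, whether common or personalized, and every random choice among such rules.

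\begin{thm}\label{univ}
Let $J>1/(1-\eps)$ be an integer. Every universally truthful $(\eps,\kappa)$-efficient mechanism for $J+1$ participants has
\[
\kappa\ge\tfrac12\big(1-\eps-1/J\big)M^{1/J}.
\]
\end{thm}

Appendix B.3 contains the proof. For fixed $\eps<1/2$, three participants already force $\kappa=\Omega(\sqrt M)$. The graded probability in MCFL therefore gives an exponential improvement over this whole class.

\section{MCFL Based Algorithm Design and Implementation}
\subsection{Algorithm Design}
Algorithm \ref{alg} summarizes the mechanism. By Theorem \ref{concave}, Line 3 is a convex program. It maximizes $\ln x(t_k)+\ln N_k(\vt)$ subject to $N_j(\vt)\ge0$ for $j\ne k$. If $N_k$ is nowhere positive on $\mathcal P_k$, it instead maximizes $x(t_k)$ over $\mathcal P_k\cap\mathcal A_k$. Our guarantees refer to exact solutions.

\begin{algorithm}[t]
\caption{MCFL Equilibrium Computing Algorithm}\label{alg}
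\begin{algorithmic}[1]
\Require Reported types, $M$, $\eps$
\Ensure Contributions and models
\State Define $x$, $p$, $\kappa$ and all $F_k$ by \eqref{xp}--\eqref{F}.
\For{each participant $k$}
\State Compute her best plan $\vt^k\in\mathcal P_k$.
\State Collect the contribution $p(t^k_k)$.
\EndFor
\State Give each $k$ the model $\vt^k/\kappa$ with probability $x(t^k_k)$.
\end{algorithmic}
\end{algorithm}

\subsection{Several Kinds of Data}
A participant may also choose what to collect, as in \cite{clinton}. Suppose there are $d$ kinds of data. Her contribution is then a vector in a private compact convex set $\mathcal X_k\subseteq[1,M]^d$, which contains $\one$ and is closed under lowering coordinates toward $1$. Models lie in $[0,M]^{Kd}$. Conditions (A1) and (A2) and Definitions 1 and 2 are read coordinatewise.

\begin{thm}\label{multi}
(i) If $(1-\eps)^8\ge1/M$, then for every $K$ there is a truthful $(\eps,\kappa)$-efficient mechanism with
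\[
\kappa=(1-\eps)^{-10}\,d\,\big(1+\eps^{-1}\ln M\big).
\]
(ii) If $M\ge3$ and $K=d+1$, every truthful $(\eps,\kappa)$-efficient mechanism has
\[
\kappa\ge\frac{(1-\eps)\,d\,(\ln M-\ln\ln M)}{\eps+d/\ln M}.
\]
\end{thm}

Appendix C.1 contains the proof. The mechanism is MCFL with different functions $x$ and $p$. As $M\to\infty$, the bounds agree up to a factor $1+O(\eps)$. The case $d=1$ shows that the logarithm is needed even for two participants.

\subsection{Discussion on Implementation and Limitations}
\textbf{Verifiable contributions}: As in \cite{huang,hpy}, contributed samples are genuine and their number is observable. A participant who fails to deliver is excluded and gets at most zero. Fabricated data \cite{clinton} are outside our model.

\textbf{Exclusion}: The server trains up to $K$ models and must be able to withhold a model from someone who helped train it. This requires a trusted server or protected training, as does accuracy shaping \cite{kgj}.

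\textbf{Risk}: Truthfulness and IR hold in expectation. A participant contributes before the draw and, with probability at most $\eps$, receives nothing. By Theorem \ref{univ}, a logarithmic discount is impossible if truthfulness must hold for every outcome of the draw.

\textbf{Constants}: For $\eps=1/2$ we have $\kappa=\frac83\ln M+12$, about $30$ when $M=1000$. Our results are worst-case guarantees, and we report no experiments.

\section{Performance without a Discount}
Diminishing returns turn the discount into an ordinary approximation ratio. We say that the utility \eqref{ex} has \textit{exponent} $\alpha\in(0,1)$ if $f_k(Q)=G_k(Q^\alpha)$ with $G_k$ concave. Examples are $f_k(Q)=\theta_kQ^\alpha$ and, with $\alpha=1/2$, the curve \eqref{log}. Write $u_k^*=S_k+V_k(1)$ for the largest utility that $k$ can get in any IR outcome.

\begin{thm}\label{curves}
Suppose all utilities have exponent $\alpha$. Let $\kappa$ be as in \eqref{kappa} and $\tau=(\alpha/\kappa)^{1/(1-\alpha)}$.

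(i) MCFL gives every participant $k$ expected surplus at least $(1-\eps)\tau V_k(1)$ and expected utility at least $(1-\eps)\tau^\alpha u_k^*$.

(ii) For the curves \eqref{log}, her expected utility is also at least $(1-\eps)\big(u_k^*-\theta_k\ln(2\kappa)\big)$.

(iii) For $M\ge4$, no truthful IR mechanism guarantees, for all $K$, more than a fraction
\[
4\max\big\{M^{-1/2},\,(12/\ln M)^{\alpha/(1-\alpha)}\big\}
\]
of the largest total utility of an IR outcome. For $\alpha=1/2$, this holds in the IID model of \cite{huang} with a suitable $\xi$.
\end{thm}

Appendix C.2 contains the proof. For fixed $\alpha$, parts (i) and (iii) show that the optimal ratio is $\Theta((\ln M)^{-\alpha/(1-\alpha)})$, both for total utility and for each participant separately.

The bad instances for \eqref{log} lie on the early part of the curve. On the later part, (ii) is much stronger. Take $\xi=1$, weights at most one and $\eps=1/\ln(KM)$, with $KM\ge8$. Then $u_k^*=O(\theta_k\ln(KM))$, and participant $k$ loses only $O(\theta_k\ln\ln(KM))$. Everyone whose ideal utility is much larger than this loss obtains almost all of it.

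\section{Related Work}
\textbf{Money-free incentives in FL}: We take the setting and the use of exclusion from Huang et al.\ \cite{huang}. Karimireddy et al.\ \cite{kgj} tie model accuracy to contribution for a common learning task, with costs that are known or elicited. Hakim et al.\ \cite{hpy} give a deterministic truthful mechanism for private costs and benefit functions when samples come from a common distribution, and extend it to exchange along a graph. MCFL allows the value of every data source to be private and is compared with all IR outcomes. Clinton et al.\ \cite{clinton} treat several kinds of data with public costs and guard against fabrication, which is a different strategic problem. Data exchange economies \cite{bhaskara,akrami} study balance and coalitional stability without collection costs.

\textbf{Incentives with payments}: Murhekar et al.\ \cite{murhekar} use budget-balanced transfers to improve welfare at equilibrium. Alkarmi et al.\ \cite{alkarmi} implement the social optimum in Nash equilibrium for heterogeneous data, also with transfers.

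\textbf{Public goods}: Serial cost sharing \cite{moulin} is the classical strategyproof rule for one excludable public good. Fixed fees are asymptotically optimal in large Bayesian populations \cite{norman}. Truthful cost sharing has an unavoidable loss that is logarithmic in the number of users \cite{dmrs}. Elliott and Golub \cite{eg} characterize efficient outcomes when concave benefits flow through a network and there is no money.

\textbf{Techniques}: A winning probability that grows logarithmically with the buyer's value is known from pricing with limited demand information \cite{em}. Withholding resources in place of payments, with a guarantee for each agent, appears in Cole et al.\ \cite{cgg}. Our discount is a form of resource augmentation \cite{kp}. The lower bounds use Myerson's payment identity \cite{myerson} with the standard equal-revenue distribution. To our knowledge, the mutual-consent menus and the proof that their separate optima are jointly feasible are new.

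\section{Conclusion}
Participants with arbitrary private non-IID valuations, subject to concavity and substitutability, can collaborate truthfully without money, and each can be given nearly her ideal surplus. The price is a discount of about $\eps^{-1}\ln M$ on shared data, which no truthful mechanism avoids. It remains open to close the factor $1/(1-\eps/2)$ between our bounds, and to handle learning curves that are not concave or own data that complement the data received.

\appendices
\section{Proofs for Sections 2 and 3}
\subsection{Proof of Proposition \ref{bench}}
(i) Let $\vB$ be the expected contribution vector of an IR lottery. By feasibility, (A1) and Jensen's inequality, $U_j(B_j,\vB)$ is at least $j$'s expected surplus, for every $j$. So $\vB$ is $1$-viable, and $k$'s expected surplus is at most $V_k(1)$.

(ii) Let $\kappa=1/\eps$, and let $\hat B_j$ be the largest $j$-th coordinate of a $\kappa$-viable vector. Monotonicity in $\vy$ gives $U_j(\hat B_j,\hat\vB/\kappa)\ge0$. Ask $j$ for $1+\eps(\hat B_j-1)\ge\hat B_j/\kappa$, and give everyone the model $\hat\vB/\kappa$. By concavity, $j$'s surplus is at least $(1-\eps)U_j(1,\hat\vB/\kappa)\ge(1-\eps)V_j(\kappa)$. \hfill$\square$

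\subsection{Proof of Theorem \ref{concave}}
We prove a version for $d$ kinds of data, which Appendix C.1 also uses. Fix a participant and drop her index. Her contribution set is $\mathcal X$, which is $[1,B^{max}]$ when $d=1$. Write $\vee$ for the coordinatewise maximum. Extend $U$ to the convex set
\[
\mathcal X^\downarrow=\{B\in(0,\infty)^d:B\vee\one\in\mathcal X\}
\]
by $U(B,\vy)=U(B\vee\one,\vy)$. This preserves (A1) and (A2). The function $c(B)=-U(B,\zero)$ is convex, nondecreasing and nonnegative, and $c(\one)=0$.

\begin{lem}\label{lemc}
Let $x:[1,M]^d\to(0,1]$ and $p:[1,M]^d\to(0,\infty)^d$ be smooth. Suppose that along every line, coordinatewise,
\begin{equation}\label{C}
(1/x)''\ge0,\qquad p''\ge0,\qquad xp''\ge2x'p'.
\end{equation}
Put $h=1/x-1$ and $T=\{t:p(t)\in\mathcal X^\downarrow\}$. Then $T$ is convex, and
\[
N(t,\vy)=U(p(t),\vy)-h(t)\,c(p(t))
\]
is concave on $T\times(0,M)^{Kd}$.
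\end{lem}

\textit{Proof.} The set $T$ is convex because $p$ is convex and $\mathcal X^\downarrow$ is convex and closed downward. Replacing $p$ by $\sigma p$ on $T$, with $\sigma\in(0,1)$, preserves \eqref{C}, and we can let $\sigma\uparrow1$ at the end. So assume that $p(T)$ lies in the interior of $\mathcal X^\downarrow$. It suffices to find, for each point $(t^0,\vy^0)$, a concave function that is at least $N$ everywhere and equals $N$ at that point.

Let $p^0=p(t^0)$, and let $(-\mu,\phi)$ be a supergradient of $U$ at $(p^0,\vy^0)$. For small $v\ge0$, (A2) gives
\[
c(p^0)-c(p^0-v)\le U(p^0-v,\vy^0)-U(p^0,\vy^0)\le\mu\cdot v.
\]
Hence $\min_{\nu\in\partial c(p^0)}\nu\cdot v\le\mu\cdot v$ for all $v\ge0$. The compact convex set $\partial c(p^0)$ therefore cannot be strictly separated from $\mu-\mathbb R^d_+$, so it contains some $\nu\le\mu$. Since $c$ is nondecreasing, $\nu\ge0$. Define
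\begin{align*}
L(t)&=c(p^0)+\nu\cdot(p(t)-p^0),\\
R(t)&=\mu\cdot p(t)+h(t)\max\{L(t),0\}.
\end{align*}
Since $c(p(t))\ge\max\{L(t),0\}$ and $h\ge0$,
\[
N(t,\vy)\le U(p^0,\vy^0)+\phi\cdot(\vy-\vy^0)+\mu\cdot p^0-R(t),
\]
with equality at $(t^0,\vy^0)$. It remains to show that $R$ is convex.

Restrict to a line. Since $L$ is convex, $\{L\le0\}$ is an interval, possibly empty. On it, $R=\mu\cdot p$ is convex. Outside it, $h'=-x'/x^2$ and \eqref{C} give
\[
R''=(\mu-\nu)\cdot p''+h''L+\frac{\nu\cdot(xp''-2x'p')}{x^2}\ge0.
\]
Finally, $R$ is the maximum of the smooth functions $\mu\cdot p$ and $\mu\cdot p+hL$. So at the endpoints of the interval its slope can only jump upward. \hfill$\square$

For the functions \eqref{xp}, $x^2$ is concave, so $1/x$ is convex. Also $p''=2xx'\ge0$ and $xp''=2x^2x'=2x'p'$. Thus \eqref{C} holds. Since $N_k(\vt)=N(t_k,\vt/\kappa)$ and $\kappa>1$, Theorem \ref{concave} follows. \hfill$\square$

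\subsection{Proof of Theorem \ref{cover}}
Let $\vs$ be accepted by everyone, and write $t=t^k_k$. For $\lambda\in[0,1]$, the plan $(1-\lambda)\vt^k+\lambda\vs$ lies in $\mathcal P_k$. By Theorem \ref{concave} and $N_k(\vs)\ge0$, its $N_k$-value is at least $(1-\lambda)N_k(\vt^k)$. We claim that
\begin{equation}\label{seg}
(1-\lambda)\,x\big(t+\lambda(s_k-t)\big)\le x(t).
\end{equation}
If $N_k(\vt^k)>0$, this follows from the optimality of $\vt^k$. Otherwise $N_k(\vt^k)=0$, because $F_k(\vt^k)\ge F_k(\one)\ge0$. Then every plan on the segment is optimal, and \eqref{seg} follows from the tie-breaking rule.

Differentiating \eqref{seg} at $\lambda=0$ gives $x'(t)(s_k-t)\le x(t)$. Since $x'(t)=a/(2tx(t))$, this says
\[
s_k\le t+2t\,x(t)^2/a.
\]
Now $(tx^2)'=x^2+a$, so $tx(t)^2\le p(t)+at$. Also $p(t)\ge\rho^2t$. Therefore
\[
s_k\le 3t+2p(t)/a\le\big(3/\rho^2+2/a\big)p(t)=\kappa\,p(t).
\]
Each $\vt^j$ lies in $\mathcal P_j$ and has $F_j(\vt^j)\ge F_j(\one)\ge0$. So it is accepted by everyone, and its model is feasible. \hfill$\square$

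\subsection{Proof of Theorem \ref{main}}
Feasibility is Theorem \ref{cover}, which holds for all reports. Any report of $k$ gives her the true value $F_k(\vt)$ of some $\vt\in\mathcal P_k$. This set does not depend on her report, and the truthful report maximizes $F_k$ over it. So MCFL is truthful.

For efficiency, let $\vB$ be $\kappa$-viable. Fix $j$, write $c(B)=-U_j(B,\zero)$ and $D(B)=U_j(B,\vB/\kappa)+c(B)$, and abbreviate $x=x(B_j)$ and $p=p(B_j)$. From \eqref{xp},
\begin{equation}\label{pbound}
p\le xB_j+(1-x)\le B_j.
\end{equation}
Since $c$ is convex and nondecreasing with $c(1)=0$, we get $c(p)\le x\,c(B_j)$. By (A2), $D(p)\ge D(B_j)$. Hence
\[
F_j(\vB)=xD(p)-c(p)\ge x\,U_j(B_j,\vB/\kappa)\ge0.
\]
So $\vB$, viewed as a plan, lies in every menu. Choosing $\vB$ to attain $V_k(\kappa)$ gives $F_k(\vt^k)\ge F_k(\vB)\ge\rho V_k(\kappa)\ge0$. \hfill$\square$

\section{Proofs for Section 4}
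\subsection{Two Preliminary Bounds}
As usual, mechanisms are assumed measurable. For $1\le m<M$, let $\mathcal E_m$ be the distribution on $[m,M]$ with $\Pr(\theta\ge s)=m/s$. It has an atom of mass $m/M$ at $M$ and mean $\bar\theta=m(1+\ln(M/m))$.

\begin{lem}\label{my}
Suppose a participant has private $\theta\sim\mathcal E_m$ and surplus $\theta Y-P$, where $Y$ and $P$ are bounded functions of the outcome. In a Bayesian truthful mechanism, let $X(\theta)=\E[Y\mid\theta]$ and let $I(\theta)$ be her expected surplus given $\theta$. Then $\E P=mX(M)-I(m)$.
\end{lem}

\textit{Proof.} Truthfulness gives $I(\theta)=I(m)+\int_m^\theta X(s)\,ds$ \cite{myerson}. Thus $\E I(\theta)=I(m)+\int_m^M\frac msX(s)\,ds$. Directly, $\E[\theta X(\theta)]=\int_m^M\frac msX(s)\,ds+mX(M)$. Subtract. \hfill$\square$

Next let $g$ be continuous, concave and nondecreasing with $g(0)=0$. Consider $K$ participants with capacity $M$ and
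\begin{equation}\label{pop}
U_k(B,\vy)=\theta_k\,g(\bar y)-(B-1),
\end{equation}
where a bar over $y$ or $B$ denotes the average over participants, and the $\theta_k\sim\mathcal E_m$ are independent. Below, $o(1)$ refers to $K\to\infty$ with $g$, $m$ and $M$ fixed.

\begin{lem}\label{large}
In a Bayesian truthful mechanism for \eqref{pop}, $\beta_K=\E\bar B$ satisfies
\[
\beta_K-1\le m\,g(\beta_K)-\min_kI_k(m)+o(1).
\]
The expected average surplus is at most $\bar\theta g(\beta_K)+o(1)$.
\end{lem}

\textit{Proof.} By feasibility, $X_k(M)\le\E[g(\bar B)\mid\theta_k=M]$. The average of the right side over $k$ is $\E[g(\bar B)Z]$, where $Z=\frac{M}{mK}|\{k:\theta_k=M\}|$. Since $\E|Z-1|\to0$ and $g(\bar B)\le g(M)$, Jensen's inequality bounds this by $g(\beta_K)+o(1)$. Now average Lemma \ref{my} over $k$. The second claim follows in the same way, with $\frac1K\sum_k\theta_k$ in place of $Z$. \hfill$\square$

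\subsection{Proof of Theorem \ref{lower}}
Use \eqref{pop} with $m=\ln M$, $g(z)=\min\{1,z/z_0\}$ and $z_0=m\ln(M/m)/\kappa$. Fix $k$, and let $B_k=1$ and $B_j=\theta_j$ for $j\ne k$. Since $\bar\theta>\kappa z_0$, we have $g(\bar B/\kappa)=1$ with probability $1-o(1)$. In that event $\vB$ is $\kappa$-viable and $V_k(\kappa)\ge\theta_k$. Efficiency therefore gives $I_k(m)\ge\rho m-o(1)$, uniformly in $k$.

Let $\beta\in[1,M]$ be a limit point of $\beta_K$. By Lemma \ref{large},
\[
0\le\beta-1\le m\big(g(\beta)-\rho\big).
\]
So $\rho\le g(\beta)\le1$, and
\[
z_0\,g(\beta)\le\beta\le1+m\big(g(\beta)-\rho\big)\le g(\beta)\big(1/\rho+m\eps\big).
\]
Thus $z_0\le1/\rho+m\eps$, which is the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{univ}}
Let $\Lambda=M^{1/J}$. Participant 1 has capacity $M$ and
\[
U_1=\theta\min\{1,y_2/\delta\}-(B-1),
\]
with private $\theta\ge0$ and $\delta\in(0,1/\kappa]$. For $j=1,\dots,J$, participant $j+1$ has capacity $1$ and the fixed type $U_{j+1}=\min\{1,\kappa y_1/\Lambda^j\}$.

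Let $B^{j,\delta}$ be participant 1's contribution when $\theta=\Lambda^j$. At that profile, $(\Lambda^j,1,\dots,1)$ is $\kappa$-viable, so $V_{j+1}(\kappa)=1$. Efficiency and feasibility give
\begin{equation}\label{need}
\E\min\{1,\kappa B^{j,\delta}/\Lambda^j\}\ge\rho.
\end{equation}

By IR, a fixed report with $\theta=0$ is almost surely assigned $B_1=1$. So almost every deterministic component of the mechanism gives nonnegative surplus to all these types of participant 1. Fix such a component. Let $\pi$ be the infimum of $B_1$ over her reports that give her a model with $y_2>0$, with $\inf\emptyset=\infty$.

Any such model is worth the full $\theta$ once $\delta$ is small enough. Truthfulness therefore gives $\limsup_{\delta\to0}B^{j,\delta}\le\pi$. If $\pi>\Lambda^j+1$, nonnegative surplus forces $y_2=0$ and $B^{j,\delta}=1$. Consequently
\[
\limsup_{\delta\to0}\ \kappa B^{j,\delta}/\Lambda^j\le2\kappa/\Lambda
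\]
unless $\Lambda^{j-1}+1<\pi\le\Lambda^j+1$, which happens for at most one $j$. Sum \eqref{need} over $j$ and apply the reverse Fatou lemma along a sequence $\delta\to0$. This gives $J\rho\le1+2J\kappa/\Lambda$, as claimed. \hfill$\square$

\section{Proofs for Sections 5 and 6}
\subsection{Proof of Theorem \ref{multi}}
(i) Let $\eta=\ln(1/\rho)/(d\ln M)$ and $\gamma=8d\eta$. The hypothesis says that $\gamma\le1$. For a level $t\in[1,M]^d$, define
\[
x(t)=\prod_{i=1}^d\Big(\frac{t_i}M\Big)^{\eta},\qquad
p_i(t)=\frac{\rho^2\,t_i}{x(t)}\Big(\frac{t_i}M\Big)^{\gamma}.
\]
Run MCFL with these functions and the stated $\kappa$, asking for the contribution $p(t)\vee\one$. Since $\rho\le x\le1$ and $M^{-\gamma}=\rho^8$,
\begin{equation}\label{sand}
\rho^{10}t_i\le p_i(t)\le x(t)\,t_i.
\end{equation}
In particular $p(\one)\le\one$, so everyone accepts the all-ones plan.

We check \eqref{C}. The function $1/x$ is convex because $\ln x$ is concave. Along a direction $v$, put $r_i=v_i/t_i$ and $\Sigma=\sum_ir_i$. Then $x'/x=\eta\Sigma$ and $p_i'/p_i=(1+\gamma)r_i-\eta\Sigma$. For $n\in\{0,1\}$, differentiation gives
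\begin{align*}
\frac{p_i''-2n\,p_i'x'/x}{p_i}={}&\gamma(1+\gamma)r_i^2-(2+2n)(1+\gamma)\eta\, r_i\Sigma\\
&+(1+2n)\eta^2\Sigma^2+\eta\|r\|_2^2.
\end{align*}
Since $\|r\|_2^2\ge\Sigma^2/d$, this is at least
\[
\gamma(1+\gamma)r_i^2-4(1+\gamma)\eta\,|r_i\Sigma|+\eta\Sigma^2/d.
\]
That expression is nonnegative because $4(1+\gamma)d\eta\le\gamma$. So Lemma \ref{lemc} applies.

The proof of \eqref{seg} is unchanged. Let $t$ be a participant's chosen level and $s$ her level in a plan accepted by everyone. Differentiating \eqref{seg} now gives $\eta\sum_i(s_i/t_i-1)\le1$. By \eqref{sand} and $\ln(1/\rho)\ge\eps$,
\[
s_i\le(d+1/\eta)\,t_i\le\rho^{-10}(d+1/\eta)\,p_i(t)\le\kappa\,p_i(t).
\]
So all models are feasible. The upper bound in \eqref{sand} gives \eqref{pbound} coordinatewise. Truthfulness and efficiency then follow exactly as in Appendix A.4.

(ii) Write $y_{j,i}$ for the amount of participant $j$'s data of kind $i$ in a model. Participant 1 has $\mathcal X_1=[1,M]^d$ and
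\[
U_1=\theta\min\{1,\kappa y_{2,1}\}-\sum_i(B_{1,i}-1),
\]
where $\theta\sim\mathcal E_m$ and $m=\ln M$. For $i=1,\dots,d$, participant $i+1$ has $\mathcal X_{i+1}=\{\one\}$ and $U_{i+1}=y_{1,i}$.

The all-ones vector gives $V_1(\kappa)\ge\theta$. So Lemma \ref{my} yields $\sum_i\E B_{1,i}\le d+m-\rho m=d+\eps m$. Raising only $B_{1,i}$ to $\theta$ keeps the vector viable, so $V_{i+1}(\kappa)\ge\theta/\kappa$. Efficiency and feasibility then give $\E B_{1,i}\ge\rho\bar\theta/\kappa$ for every $i$. Hence $\kappa\ge d\rho\bar\theta/(d+\eps m)$, which implies the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{curves}}
Put $\sigma=\kappa\tau=\alpha\tau^\alpha$, so that $\tau\le\sigma\le\tau^\alpha\le1$. Let $\vB$ be a $1$-viable vector attaining $V_k(1)$, and set $B'_j=\max\{1,\sigma B_j\}$. Then $\vB'/\kappa\ge\tau\vB$. We first show that, for every $j$,
\begin{equation}\label{scale}
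U_j(B'_j,\tau\vB)\ge\tau\Delta,\quad\text{where }\Delta=U_j(B_j,\vB)\ge0.
\end{equation}
Drop the index $j$ from $G$, $W$, $w$ and $A$. Let $b\ge B_j$ attain the maximum in \eqref{exU} at $(B_j,\vB)$, and let $s\ge1$ attain $S_j$. Put $Q=wb+W(\vB)$, $q=Q^\alpha$ and $q_0=(ws)^\alpha$.

\textit{Case 1: $\sigma b\le s$.} Then $B_j'\le\min\{B_j,s\}\le\tau B_j+(1-\tau)s$. Since $U_j(s,\zero)=0$, (A1) gives \eqref{scale}.

\textit{Case 2: $\sigma b>s$.} Then $G(q)-G(q_0)=\Delta+A(b-s)>0$. Let $r>0$ be the slope of the chord of $G$ from $q_0$ to $q$. Raising $s$ slightly does not help her when training alone, so concavity gives $\alpha rq_0\le As$. (This is trivial if $w=0$.) Therefore
\begin{align*}
r(\tau^\alpha q-q_0)&=\tau^\alpha\big(\Delta+A(b-s)\big)-(1-\tau^\alpha)rq_0\\
&\ge\tau^\alpha\Delta+\tfrac A\alpha(\sigma b-s)>0.
\end{align*}
So $\tau^\alpha q\in(q_0,q]$, and $G(\tau^\alpha q)-G(q_0)\ge r(\tau^\alpha q-q_0)$. Training on $\sigma b\ge B_j'$ samples with the model $\tau\vB$ gives an effective batchsize of at least $\tau Q$. Her surplus is then at least
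\[
G(\tau^\alpha q)-G(q_0)-A(\sigma b-s)\ge\tau^\alpha\Delta\ge\tau\Delta.
\]
This proves \eqref{scale}.

(i) By \eqref{scale}, $\vB'$ is $\kappa$-viable and $V_k(\kappa)\ge\tau V_k(1)$. Theorem \ref{main} gives the surplus bound. Now take $j=k$ above, and let her train on $\max\{1,\sigma b\}\ge B_k'$ samples. This costs at most $\tau^\alpha A(b-1)$, so
\begin{equation}\label{gross}
S_k+V_k(\kappa)\ge G(\tau^\alpha q)-\tau^\alpha A(b-1)\ge\tau^\alpha u_k^*.
\end{equation}
Her expected utility in MCFL is at least $S_k+\rho V_k(\kappa)\ge\rho(S_k+V_k(\kappa))$.

(ii) Here $\tau^\alpha=1/(2\kappa)$ and $G(q)=\theta_k\ln(1+\xi q)$. So $G(\tau^\alpha q)\ge G(q)-\theta_k\ln(2\kappa)$. Substitute this into the first inequality of \eqref{gross}.

(iii) Use \eqref{pop} with $m=\sqrt M$ and $z_0=\frac m4\ln M$. Take $g(z)=(z/z_0)^\alpha$. For the model of \cite{huang}, take instead $g(z)=\log_2(1+\sqrt{z/z_0})$, which corresponds to $\xi=(Kz_0)^{-1/2}$. In both cases $S_k=0$, $g(z_0)=1$ and $g(z)\le2(z/z_0)^\alpha$.

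Since $\bar\theta/2>z_0$, the contributions $B_j=\theta_j/2\ge1$ satisfy $\bar B\ge z_0$ with probability $1-o(1)$. They then give every $j$ at least $\theta_j/2$. So the best IR average utility has expectation at least $\bar\theta/2-o(1)$.

For a truthful IR mechanism, let $\beta$ be a limit point of $\beta_K$ and put $\zeta=(\beta/z_0)^\alpha$. Lemma \ref{large} gives $z_0\zeta^{1/\alpha}\le1+2m\zeta$. Hence either $\zeta\le1/m$, or $\zeta^{(1-\alpha)/\alpha}\le3m/z_0=12/\ln M$. Along the corresponding subsequence, the mechanism's expected average utility is at most $2\zeta\bar\theta+o(1)$. It therefore cannot guarantee a fraction larger than $4\zeta$. \hfill$\square$

\end{document}
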